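# COVERING A TREE BY FORK-FREE SUBTREES: THE LINEAR PROGRAMMING RELAXATION

Claude

*Autonomous unpublished manuscript*

For the problem of covering a tree at minimum weight by a fork-free family of subtrees, the integer optimum is at most twice the fractional optimum, and the factor two is best possible. The two optima agree for all nonnegative weights exactly when the irredundant constraints form a totally balanced matrix. For unit weights the integer optimum is at most three times the optimum of the dual integer program, and this is also sharp.

## 1. Introduction

Let $R$ be a tree with vertex set $V$, let $\mathcal F$ be a finite family of subtrees whose union is $R$, and let $c\geq 0$ be a weight function on $\mathcal F$. A cheapest cover of $R$ is a solution of

$$
(C_0)\qquad
\begin{aligned}
Z_0=\min\ &\sum\{c(T)x(T):T\in\mathcal F\}\\
&\sum\{x(T):T\ni v\}\geq 1 &&(v\in V),\\
&x(T)\in\{0,1\} &&(T\in\mathcal F).
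\end{aligned}
$$

We write $Z^*$ for the value of the relaxation in which the last condition becomes $x(T)\geq0$. Its feasible solutions are the *fractional covers*.

Subtrees $S$ and $T$ have a *fork* if some path with both ends in $S\setminus T$ meets some path with both ends in $T\setminus S$. A family is *fork-free* if no two of its members have a fork. Bárány, Edmonds and Wolsey [3] introduced these families and showed that for them $C_0$, which is NP-hard in general, can be solved in polynomial time. They also noted that the relaxation does not account for this. On a star with three leaves, the three subtrees that omit one leaf each are fork-free, and unit weights give $Z_0=2$ and $Z^*=3/2$. Finally they compared fork-free families with totally balanced matrices, for which $Z_0=Z^*$, and found that neither class contains the other.

We ask what the relaxation is worth for a fork-free family, and we consider three problems.

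The first is to find the largest possible ratio $Z_0/Z^*$. We prove that if every vertex lies in at least $m$ members of a fork-free family, then one can list $\binom{m+1}{2}$ covers in which no member is used more than $m$ times. It follows that

$$Z_0\leq \frac{2m}{m+1}\,Z^*$$

whenever the relaxation has an optimal solution with denominator $m$. This is sharp for every $m$.

The second problem is to decide when $Z_0=Z^*$ for every $c\geq0$. For a fork-free family, total balance turns out to be the only possible reason. Once redundant constraints are deleted, either the matrix is totally balanced, or it contains the $3\times3$ matrix of the example above and some weight function has $Z_0>Z^*$.

The third problem concerns the dual integer program for unit weights, which asks for as many vertices as possible with no two in a common member. We show that for a fork-free family $Z_0$ is at most three times this number, and that three cannot be lowered.

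The closest earlier results are geometric. A set system on an ordered ground set is *ABA-free*, or *ABAB-free*, if the two differences of two members never alternate in that pattern. As explained in Section 2, the covering problems of fork-free families lie between those of these two classes.

The ABAB-free systems are those defined by pseudo-disks with a common point [1]. Hence the quasi-uniform sampling of Varadarajan [15] and of Chan, Grant, Könemann and Sharpe [4] bounds $Z_0/Z^*$ by a large absolute constant; see [2] for a recent extension of this method. We know of no better earlier bound for fork-free families.

For ABA-free systems the constant two follows from a theorem of Keszegh and Pálvölgyi [9], which extends work of Smorodinsky and Yuditsky [14] on half-planes: every $(2k-1)$-fold cover splits into $k$ covers. No such theorem holds in our setting. In Section 6 we show that a fork-free cover of any depth may fail to split into two covers. We also show there that the bound $2m/(m+1)$ fails for the wider class of partitionable families of [3].

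## 2. Separated families

We identify a subtree with its vertex set, and we allow a family to have repeated members. We write $X+u$ for $X\cup\{u\}$, $X-u$ for $X\setminus\{u\}$, and $t^+$ for $\max\{t,0\}$. The *depth* of a vertex is the number of members containing it. We assume $|V|\geq2$, since otherwise a new leaf can be added to $R$ and to every member.

It is convenient to move the vertices of $R$ to the leaves of another tree. Attach a new leaf to each $v\in V$ and give this leaf the name $v$. Replace each node of degree greater than three by a path of nodes of degree three, and suppress the nodes of degree two. The result is a tree $B$ with leaf set $V$ whose inner nodes have degree three.

Each edge of $B$ divides $V$ into two *sides*. A subset of $V$ *crosses* the edge if it meets both sides.

**Definition.** A family of subsets of $V$ is *separated* if there are no members $S,T$ and no edge of $B$ such that both $S\setminus T$ and $T\setminus S$ cross the edge.

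**Lemma 1.** *A fork-free family is separated. If $S,T$ belong to a separated family, then the subtrees of $B$ spanned by $S\setminus T$ and by $T\setminus S$ are disjoint.*

**Proof.** An edge of $B$ arises from the new leaf at some vertex $v$ of $R$, from an edge of $R$ at $v$, or from the path that replaced $v$. In each case every path of $R$ between its two sides passes through $v$. So if both differences cross it, there is a fork at $v$.

The two spanned subtrees have no leaf of $B$ in common. If they share an inner node, each uses at least two of the three edges there. They then share an edge, and both differences cross it. ∎

Conversely, take a separated family on any such tree $B$ with at least three leaves, and add all the inner nodes to every member. By Lemma 1 this gives a fork-free family of subtrees of $B$, and it has the same covers. An ABA-free system is separated when $B$ is a caterpillar whose leaves come in the given order. A separated family is ABAB-free when $V$ is ordered around a plane drawing of $B$. This justifies the comparison made in the introduction.

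Now fix an edge $e$ of $B$ and place a root at its midpoint. The set of leaves below a node is called a *cluster*. Any two clusters are nested or disjoint, and a cluster with more than one element is the union of its two children. Every cluster other than $V$ is a side of an edge. Let $\langle A\rangle$ be the smallest cluster containing $A$, with $\langle\emptyset\rangle=\emptyset$, and write

$$S\succ T\quad\text{if}\quad \langle T\setminus S\rangle\subsetneq\langle S\setminus T\rangle .$$

**Observation.** *If $X$ is a cluster, $T\setminus S\subseteq X$, and $S\setminus T$ meets both $X$ and $V\setminus X$, then $S\succ T$.*

Indeed, $\langle S\setminus T\rangle$ meets $X$ and is not contained in $X$, so it properly contains $X$.

**Lemma 2.** *On a separated family the relation $\succ$ has no cycle.*

**Proof.** Suppose there is a cycle, and take a shortest one. It has at least three steps.

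If $S\supseteq T\succ U$, then $S\succ U$, because $S\setminus U\supseteq T\setminus U$ and $U\setminus S\subseteq U\setminus T$. Such a shortcut is impossible, so $T\setminus S\neq\emptyset$ in every step $S\succ T$ of the cycle.

Let $X$ be the smallest cluster outside which all members of the cycle agree. It has more than one element; let $X_1,X_2$ be its children. In a step $S\succ T$, the set $\langle T\setminus S\rangle$ is a proper subcluster of $X$, so it lies in some $X_i$. We say that the step has type $i$. Then $S$ contains $T$ on $X_{3-i}$. Also $S\setminus T$ meets $X_i$, as otherwise $\langle S\setminus T\rangle\subseteq X_{3-i}$.

If all steps had the same type $i$, the members of the cycle would agree on $X_{3-i}$, contrary to the choice of $X$. So some step $S\succ T$ of type 1 is followed by a step $T\succ U$ of type 2.

A vertex of $(S\setminus T)\cap X_1$ is not in $U$, and a vertex of $(T\setminus U)\cap X_2$ is in $S$. Thus $S\setminus U$ meets both $X_1$ and $X_2$. Since the family is separated, $U\setminus S$ is contained in one of them. By the Observation $S\succ U$, and we have a shorter cycle. ∎

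The second part of the next lemma is a counterpart of the shrinking lemmas for pseudo-disks discussed in [1].

**Lemma 3.** *Let $\mathcal F$ be a nonempty separated family.*

a) *For each edge $e$ of $B$ there is a member $T_0$ such that no set $S\setminus T_0$, $S\in\mathcal F$, crosses $e$.*

b) *If $v$ lies in some member, then $v$ can be removed from one member containing it so that the family remains separated.*

**Proof.** a) Put the root on $e$. By Lemma 2 we can choose $T_0$ so that $S\succ T_0$ holds for no $S$. If $S\setminus T_0$ crossed $e$, then $T_0\setminus S$ would lie in one side of $e$, and the Observation would give $S\succ T_0$.

b) Put the root on the edge of $B$ at $v$. Among the members containing $v$, choose $T$ so that $T\succ U$ holds for no member $U\ni v$. Suppose that both differences of $T-v$ and another member $U$ cross some edge. Let $X$ be the side of this edge not containing $v$, which is a cluster.

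We must have $v\in U$, since otherwise neither difference has grown. So the differences are $T\setminus U$ and $(U\setminus T)+v$. Hence $T\setminus U$ crosses the edge and $U\setminus T$ meets $X$. The original family is separated, so $U\setminus T\subseteq X$. The Observation gives $T\succ U$, a contradiction. ∎

## 3. Rounding a fractional cover

Here we consider the first problem. The main step is a statement without weights, which also applies to families that do not cover $R$.

**Theorem 4.** *Let $\mathcal F$ be a fork-free family, let $m$ be a positive integer, and put $N=\binom{m+1}{2}$. There are subfamilies $\mathcal F_1,\dots,\mathcal F_N$, not necessarily distinct, such that*

a) *each member of $\mathcal F$ belongs to at most $m$ of them;*

b) *a vertex of depth at least $m$ is covered by all of them;*

c) *a vertex of depth $d<m$ is covered by all but at most $\binom{m-d+1}{2}$ of them.*

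**Proof.** We prove this for all separated families. Applying Lemma 3 b) repeatedly, we reduce every depth greater than $m$ to exactly $m$. A vertex covered by the smaller sets is covered by the original ones, so we may assume that no depth exceeds $m$.

We now define a tournament on $\mathcal F$ at each node of $B$. Consider two members $S,T$.

If one contains the other, the larger *beats* the smaller at every node. For equal sets we fix the winner arbitrarily, the same at all nodes. If neither contains the other, then by Lemma 1 we can choose an edge of $B$ whose removal leaves $S\setminus T$ in one component and $T\setminus S$ in the other. At the nodes of the first component $S$ beats $T$, and at the nodes of the second $T$ beats $S$.

These tournaments have two properties:

(1) the result between two given members changes across at most one edge of $B$;

(2) at a leaf $v$, each member containing $v$ beats each member not containing $v$.

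They resemble preferences that are single-crossing on a tree [5], but they need not be transitive.

Let $r_u(S)$ be the number of members that beat $S$ at the node $u$, and set

$$\varphi(t)=(m-t)^+,\qquad h_u(S)=\varphi(r_u(S)).$$

**Claim 1.** *At every node $\sum_S h_u(S)\leq N$. At a leaf $v$ of depth $d$,*

$$\sum_{S\ni v}h_v(S)=N-\binom{m-d+1}{2}.$$

**Proof.** Suppose that $k$ members have $h_u(S)>0$. Among themselves they suffer $\binom k2$ defeats, as in Landau's condition on scores [11]. Therefore

$$\sum_S h_u(S)\leq km-\binom k2=m+(m-1)+\dots+(m-k+1)\leq N.$$

At the leaf $v$, property (2) shows that the $d$ members containing $v$ are beaten only by one another. For them $r_v(S)\leq d-1<m$, so the sum is exactly $dm-\binom d2=N-\binom{m-d+1}{2}$. ∎

Fix any node $\rho$ of $B$. List the edges of $B$ as $u_1w_1,\dots,u_\ell w_\ell$ in order of their distance from $\rho$, with $u_i$ the end nearer to $\rho$.

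**Claim 2.** *For every member $S$,*

$$h_\rho(S)+\sum_{i=1}^{\ell}\bigl(h_{w_i}(S)-h_{u_i}(S)\bigr)^+\leq m .$$

**Proof.** We omit $S$ from the notation. Let $a_i$ be the number of members that beat $S$ at $u_i$ but not at $w_i$. Put $k_i=a_1+\dots+a_i$ and $k_0=0$. By (1), a member counted in $a_i$ beats $S$ at $\rho$ and is counted for no other edge. Hence $k_\ell\leq r_\rho$.

The edges between $\rho$ and $u_i$ come before $u_iw_i$ in the list, so

$$r_{u_i}\geq r_\rho-k_{i-1},\qquad r_{w_i}\geq r_{u_i}-a_i .$$

The function $\varphi$ is convex and non-increasing. Consequently $\varphi(t-a_i)-\varphi(t)$ is nonnegative and non-increasing in $t$, and

$$(h_{w_i}-h_{u_i})^+\leq\varphi(r_{u_i}-a_i)-\varphi(r_{u_i})\leq\varphi(r_\rho-k_i)-\varphi(r_\rho-k_{i-1}).$$

On summing over $i$ and adding $h_\rho=\varphi(r_\rho)$, the right-hand sides telescope to $\varphi(r_\rho-k_\ell)\leq\varphi(0)=m$. ∎

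It remains to turn the numbers $h_u(S)$ into subfamilies. This step is an elementary relative of the integrality theorem for subtree packings in [3, Theorem 3].

*The labelling procedure*

There are $N$ counters. At each node of $B$ a counter carries either one member of $\mathcal F$ or nothing.

i) At $\rho$, give each member $S$ to $h_\rho(S)$ counters. Then perform ii) and iii) for $i=1,\dots,\ell$.

ii) For each $S$, choose $\min\{h_{u_i}(S),h_{w_i}(S)\}$ of the counters that carry $S$ at $u_i$, and let them carry $S$ at $w_i$.

iii) Use the counters not chosen in ii) to bring the number carrying $S$ at $w_i$ up to $h_{w_i}(S)$, for each $S$.

By Claim 1 there are always enough counters. Let $\mathcal F_j$ consist of the members that counter $j$ carries at some node.

A counter can acquire $S$ only in step i) or step iii). So the number of $j$ with $S\in\mathcal F_j$ is at most the left-hand side in Claim 2, which proves a). At a leaf $v$ of depth $d\le m$, exactly $N-\binom{m-d+1}{2}$ counters carry a member containing $v$. This proves b) and c). ∎

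**Theorem 5.** *Let $\mathcal F$ be fork-free, let $c\geq0$, and let $x$ be a fractional cover such that $mx$ is integral. Then*

$$Z_0\leq\frac{2m}{m+1}\sum_{T\in\mathcal F}c(T)x(T).$$

*For every positive integer $m$, equality holds in some instance with $x$ optimal. In particular, the supremum of $Z_0/Z^*$ over fork-free families is $2$.*

**Proof.** Take $mx(T)$ copies of each member $T$. The resulting family is fork-free, and every vertex has depth at least $m$. Theorem 4 gives $N$ covers of total weight at most $m\sum_T mx(T)c(T)$. The cheapest of them satisfies the stated bound, since $m^2/N=2m/(m+1)$. The relaxation always has a rational optimal solution, so $Z_0\leq 2Z^*$.

For equality, let $R$ be a star with $m+1$ leaves. Let $\mathcal F$ consist of the $m+1$ subtrees that omit one leaf each, with unit weights. Every difference is a single leaf, so there is no fork. Clearly $Z_0=2$. The vector $x\equiv1/m$ is a fractional cover of value $(m+1)/m$, and adding the constraints of the leaves shows that it is optimal. ∎

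Part c) of Theorem 4 lets us round vectors that are not fractional covers. Write $x(v)=\sum\{x(T):T\ni v\}$.

**Corollary 6.** *If $\mathcal F$ is fork-free and $x\geq0$, there is a random subfamily that contains each $T$ with probability at most $2x(T)$ and leaves each $v$ uncovered with probability at most $\bigl((1-x(v))^+\bigr)^2$.*

**Proof.** Apply Theorem 4 to $\lfloor mx(T)\rfloor$ copies of each $T$. Choose one of the $N$ subfamilies uniformly, and replace copies by the members they came from. Then $T$ occurs with probability at most $m^2x(T)/N\leq2x(T)$. A vertex of depth $d$ is uncovered with probability at most

$$\frac{(m-d)^+(m-d+1)^+}{m(m+1)}.$$

As $m\to\infty$ we have $d/m\to x(v)$. The distributions on the subfamilies of $\mathcal F$ form a compact set, and any limit point has the required properties. ∎

Applied to $x/2$, the corollary chooses each $T$ with probability at most $x(T)$ and covers each $v$ with probability at least $\frac34\min\{1,x(v)\}$. Independent rounding guarantees only the factor $1-1/e$.

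## 4. Families with an exact relaxation

We turn to the second problem. The *row* of a vertex is the set of members containing it, and in this section we call the members *columns*. The constraint of a vertex is redundant if its row contains another row. Let $\mathcal C$ be the clutter of minimal rows, each taken once. We identify a clutter with its 0-1 matrix.

A *$k$-cycle* is a $k\times k$ submatrix which, up to permutations, is the incidence matrix of a cycle of length $k$. A 3-cycle is called a *triangle*. A matrix is *totally balanced* if it has no $k$-cycle with $k\geq3$.

**Lemma 7.** *The incidence matrix of a fork-free family has no $k$-cycle with $k\geq4$.*

**Proof.** Suppose that among the vertices $v_1,\dots,v_k$ the member $T_i$ contains just $v_i$ and $v_{i+1}$, with indices modulo $k$. Let $P_i$ be the path of $R$ from $v_i$ to $v_{i+1}$.

Consecutive paths meet. If $i$ and $j$ are distinct and not consecutive, the ends of $P_i$ lie in $T_i\setminus T_j$ and the ends of $P_j$ lie in $T_j\setminus T_i$, so these paths are disjoint. The intersection graph of the paths is therefore a chordless cycle of length $k$. But intersection graphs of subtrees of a tree have no chordless cycle of length four or more [6]. ∎

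Given disjoint sets of columns $I,J$, we may fix the variables in $I$ at 1 and those in $J$ at 0. The resulting *minor* of $\mathcal C$ has the remaining columns. Its rows are the minimal sets of the form $p\setminus J$ with $p\in\mathcal C$ and $p\cap I=\emptyset$. A minor of a minor is a minor, and every minor is a submatrix of the incidence matrix.

For $n\geq3$, let $\Delta_n$ be the clutter on a set $E$ of $n$ columns, one of which is called the *apex* $o$, whose rows are $E-o$ and the pairs $\{o,u\}$ with $u\in E-o$. These are the degenerate projective planes, known since Lehman [12] as obstructions to integrality. No further row can be added to $\Delta_n$ without making two rows nested.

**Theorem 8.** *For a fork-free family covering $R$, the following are equivalent.*

(i) $Z_0=Z^*$ *for every $c\geq0$.*

(ii) *No minor of $\mathcal C$ is a $\Delta_n$.*

(iii) *$\mathcal C$ has no triangle.*

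(iv) *$\mathcal C$ is totally balanced.*

**Proof.** Lemma 7 shows that (iii) implies (iv). A covering linear program with a totally balanced matrix and nonnegative weights has a 0-1 optimal solution [7], so (iv) implies (i).

Suppose that $I,J$ define a minor $\Delta_n$. Give weight $0$ to $I$, weight $n$ to $J$, weight $n-2$ to the apex, and weight $1$ to the other columns. A cover either uses a column of $J$ or meets all rows of $\Delta_n$, so $Z_0\geq n-1$. Now put $x=1$ on $I$, $x=0$ on $J$, $x=(n-2)/(n-1)$ at the apex, and $x=1/(n-1)$ elsewhere. This is a fractional cover of value $1+(n-2)^2/(n-1)<n-1$. Hence (i) implies (ii).

It remains to prove that (ii) implies (iii). Suppose that $\mathcal C$ has a triangle. Choose a minor $\mathcal D$ that has a triangle and whose column set $E$ is as small as possible. We show that $\mathcal D$ is a $\Delta_n$. From now on, rows are rows of $\mathcal D$.

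**Claim 1.** *For every triangle of $\mathcal D$:*

a) *the union of its three rows is $E$;*

b) *if $u$ is not one of its three columns, there are a row $s$ of the triangle and a row $t$ of $\mathcal D$ with $u\notin s$, $u\in t$ and $t\subseteq s+u$.*

**Proof.** If a column lay in none of the three rows, we could fix it at 1 and keep the triangle. This proves a).

For b), fix $u$ at 0. The triangle must disappear, so $t-u\subsetneq s-u$ for one of its rows $s$ and some row $t$. As $t\not\subseteq s$, we have $u\in t$ and $u\notin s$. ∎

In particular every column lies in at least two rows. To see this, suppose that $u$ lies only in the row $t$, and take any triangle. Then $u$ is not one of its columns, and $t$ is one of its rows by a). By b), $t-u$ is contained in another of its rows, which is impossible in a triangle.

Represent each row by a vertex from which it arises. Root $B$ on any edge, and take a minimal cluster containing at least two of these vertices. It contains exactly two, and it is not $V$ because there are at least three rows. Let $p,q$ be the two rows, and put

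$$P=p\setminus q,\qquad Q=q\setminus p,\qquad K=p\cap q .$$

The sets $P$ and $Q$ are nonempty. For columns $a,b$, write $a\leq b$ if every row other than $p,q$ that contains $a$ also contains $b$. Since the family is separated,

(3) if $a\in P$ and $b\in Q$, then $a\leq b$ or $b\leq a$.

Choose a minimal element $a$ of $P\cup Q$ in this preorder. By symmetry we may assume $a\in P$. Then $a\leq b$ for all $b\in Q$.

Let $z\neq p$ be any row containing $a$. Then $Q\subseteq z$. Since $q\not\subseteq z$, there is a column $w\in K\setminus z$. For every such $w$ and every $b\in Q$, the rows $p,q,z$ and the columns $a,b,w$ form a triangle. By Claim 1 b), no column lies in all three of its rows. We have shown that

(4) every row other than $p$ that contains $a$ contains $Q$ and is disjoint from $K$.

We now fix one such row $z$.

**Claim 2.** $|K|=|Q|=1$.

**Proof.** Suppose that $u_1,u_2$ are distinct columns, both in $K$ or both in $Q$. Put $s=z$ in the first case and $s=p$ in the second. Then $s$ is the only one of $p,q,z$ that misses $u_1$, and the only one that misses $u_2$.

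Each $u_i$ can be avoided in choosing the columns of the triangle on $p,q,z$. So Claim 1 b) gives a row $t_i$ with $u_i\in t_i\subseteq s+u_i$. Note that $u_{3-i}\notin t_i$, so that $t_i$ is neither $p$ nor $q$. In the first case $t_i$ meets $K$, and in the second it does not contain $Q$. Hence $a\notin t_i$ by (4).

Choose $y_i\in t_i\setminus q$. Then $y_i\in s$. If some $y_i$ lies in both $t_1$ and $t_2$, then the rows $q,t_1,t_2$ and the columns $u_1,u_2,y_i$ form a triangle. None of these rows contains $a$, contrary to Claim 1 a). Otherwise the rows $q,t_1,s,t_2$ and the columns $u_1,y_1,y_2,u_2$ form a 4-cycle, contrary to Lemma 7. ∎

Thus $q=\{b,w\}$ and $p=P+w$, while $a,b\in z$ and $w\notin z$. In the rest of the proof, Claim 1 b) is applied to this triangle.

**Claim 3.** *We have $z\cap P=\{a\}$, and every row other than $p$ that meets $P$ contains $b$.*

**Proof.** Suppose that $a'\in z\cap P$ and $a'\neq a$. There is a row $t$ with $a'\in t\subseteq\{a',b,w\}$. It contains $b$, as otherwise $t\subsetneq p$. It does not contain $w$, as otherwise $q\subsetneq t$. So $t=\{a',b\}\subsetneq z$, a contradiction.

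For $a'\in P-a$, the row $z$ now shows that $b\leq a'$ is false. Hence $a'\leq b$ by (3). We already know that $a\leq b$. ∎

Put $Y=z\setminus(p\cup q)$. Then $z=Y\cup\{a,b\}$, and Claim 1 a) gives $E=P\cup Y\cup\{b,w\}$.

For $u\in Y$, there is a row $t\ni u$ contained in $p+u$ or in $q+u$. If $t$ met $P$, it would contain $b$ by Claim 3, and neither inclusion could hold. So $t\subseteq\{u,b,w\}$. Since $t\not\subseteq z$ and $q\not\subseteq t$, we get $t=\{u,w\}$.

If $P=\{a\}$, then $z=E-w$, and $\{u,w\}$ is a row for every $u\in z$. So $\mathcal D$ is a $\Delta_n$ with apex $w$.

Suppose finally that $|P|\geq2$. For $u\in Y$, the rows $q$, $z$ and $\{u,w\}$ would form a triangle missing the columns in $P-a$. Hence $Y=\emptyset$, so $z=\{a,b\}$ and $p=E-b$.

For $a'\in P-a$, there is a row $t\ni a'$ contained in $q+a'$ or in $z+a'$. It is not $p$, so it contains $b$. It contains neither $q$ nor $z$, so $t=\{a',b\}$. Thus $\{u,b\}$ is a row for every $u\in p$, and $\mathcal D$ is a $\Delta_n$ with apex $b$. ∎

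Condition (iii) can be checked in polynomial time. None of the $\Delta_n$ can be dropped from (ii). Indeed, take a star with one leaf for each row of $\Delta_n$, and add the centre to every column. For any two columns, one of the differences is a single leaf, so this family is fork-free.

## 5. Covering with unit weights

Let $\tau$ be the least number of members needed to cover $R$. Let $\nu$ be the largest size of a set of vertices no two of which lie in a common member. For unit weights, $\nu\leq Z^*\leq\tau$.

Keszegh [8] proved that $\nu=1$ implies $\tau\leq2$ for ABA-free systems. For fork-free families the correct factor is three.

**Theorem 9.** *If a fork-free family covers $R$, then $\tau\leq3\nu$. Equality occurs for every positive value of $\nu$.*

**Proof.** We first show that every nonempty $W\subseteq V$ has a vertex $p$ with the following property: the vertices of $W$ that share a member with $p$ can be covered by at most three members.

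This is clear if two members cover $W$. Otherwise root $B$ on any edge, and take a minimal cluster $X$ such that $X\cap W$ is contained in no member. Then $X$ is not a singleton. By minimality, applied to its two children, $X\cap W$ is covered by two members $T_1,T_2$. In particular $X\neq V$.

Apply Lemma 3 a) to an edge with side $X$ to obtain a member $T_0$, and choose $p\in(X\cap W)\setminus T_0$. If a member $S$ contains $p$, then $S\setminus T_0$ meets $X$, and so it lies in $X$. Therefore $S\cap W\subseteq T_0\cup T_1\cup T_2$, as required.

Now start with $W=V$. Repeatedly choose such a vertex $p$, and delete from $W$ everything covered by the corresponding members. No two of the chosen vertices share a member, so $W$ is empty after at most $\nu$ steps. This gives $\tau\leq3\nu$.

For equality, let $R$ have a centre with three neighbours. The $i$-th neighbour carries a set $X_i$ of two leaves, with indices modulo 3. For each $i$ and each $y\in X_{i+1}$, take the subtree consisting of the four inner vertices, $X_i$ and $y$.

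Two members with the same index have single leaves as their differences. If $S$ has index $i$ and $T$ has index $i+1$, then $S\setminus T=X_i$, and $T\setminus S$ lies outside the branch of $X_i$. So the family is fork-free. Any two vertices share a member, but two members cover at most five of the six leaves. Hence $\nu=1$ and $\tau\geq3$.

Joining $k$ disjoint copies into one tree by new edges gives $\nu=k$ and $\tau=3k$. ∎

## 6. Further observations

In Theorem 4 a member may be used $m$ times. One might hope instead to find about $m/2$ disjoint covers, as one can for ABA-free systems. In fact there need not be two.

The hypergraph used below is due to Pach, Tardos and Tóth [13]. Keszegh and Pálvölgyi [10] showed that its dual is ABAB-free. What we add is that the dual has a fork-free representation.

**Proposition 10.** *For every $m\geq2$ there is a fork-free family in which every vertex has depth at least $m$, but which does not contain two disjoint covers.*

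**Proof.** Let $\Gamma$ be the complete $m$-ary rooted tree with levels $0,\dots,m$, and let $\pi(a)$ denote the parent of a node $a$. Form $R$ by attaching a new leaf $u^*$ to each node $u$ of level less than $m$.

For each node $a$ other than the root, let $T_a$ consist of all nodes of level less than $m$, the leaves of $\Gamma$ in the branch at $a$, and $\pi(a)^*$. Every leaf of $R$ has depth $m$, and the other vertices lie in all members.

Consider distinct nodes $a,b$ with the level of $b$ at least that of $a$. If $a$ is an ancestor of $b$, then $T_b\setminus T_a$ is the single leaf $\pi(b)^*$. If $a$ and $b$ are siblings, the two differences lie in the branches at $a$ and at $b$. In all other cases $T_b\setminus T_a$ lies in the branch of $R$ at $\pi(b)$, and $T_a\setminus T_b$ lies outside that branch. Some edge of $R$ therefore always separates the two differences, so there is no fork.

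Suppose that the members are coloured red and blue, and that the red ones form a cover. Since $u^*$ is covered, each node $u$ of level less than $m$ has a child $a$ with $T_a$ red. Following such children from the root, we reach a leaf of $\Gamma$ all of whose $m$ members are red. So the blue members do not form a cover. ∎

The algorithm of [3] applies to all *partitionable* families. These are the families in which the members of every cover can be shrunk to disjoint subtrees that still cover $R$. Theorems 4 and 5 do not hold in this generality.

**Proposition 11.** *There is a partitionable family with unit weights whose relaxation has a half-integral optimal solution and for which $Z_0/Z^*=3/2$, which exceeds $4/3$.*

**Proof.** Let $R$ have a centre with neighbours $u_1,u_2,u_3$. Attach to $u_i$ two leaves, labelled $\{i,i+1\}$ and $\{i,4\}$, where addition on $\{1,2,3\}$ is modulo 3. For $j=1,\dots,4$, let $T_j$ consist of the inner vertices and the leaves whose label contains $j$.

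The labels are the six edges of $K_4$. So the covers are the subfamilies with at least three members, and $x\equiv1/2$ is an optimal fractional cover. Thus $Z_0=3$ and $Z^*=2$.

For the cover $\{T_1,T_2,T_3\}$, give each $T_i$ the branch at $u_i$, and give the centre to $T_1$. If $T_4$ is also present, pass the leaf $\{1,4\}$ to it.

For the cover that omits $T_i$ with $i\leq3$, give $T_4$ the leaf $\{i,4\}$ and give $T_{i+2}$ the branch at $u_{i+2}$. The remaining vertices form a subtree of $T_{i+1}$. ∎

Two questions are left open. We do not know whether $Z_0/Z^*$ is bounded for partitionable families. Nor do we know whether Theorem 9 has a weighted form, that is, whether for a fork-free family with integer weights $Z_0$ is at most three times the value of the best integer solution of the dual program.
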